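# Complete Classification of Constrained Tropical Optimization Problems with Application to Location Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the max-plus problem of minimizing $x^-p\oplus q^-x$ subject to $Bx\oplus g\le x\le h$, extended by an arbitrary finite set of types of closed piecewise linear constraints. We determine the complexity of solving every such extension exactly. The problem is NP-hard unless one of five explicit and decidable conditions holds. Under four of them it is solvable in polynomial time, and under the fifth it reduces in polynomial time to mean payoff games. Neither convexity nor translation invariance is assumed. We apply the result to minimax multifacility location problems with forbidden regions.

## 1 Introduction

Many problems of scheduling and location become simple when they are written in tropical algebra [1]. Krivulin [2] gave a closed-form solution to the problem of minimizing $x^-p\oplus q^-x$ subject to $Bx\oplus g\le x\le h$, which covers minimax Chebyshev location under difference and boundary constraints. He proposed extending the problem to further types of objectives and constraints. Such extensions have been studied one at a time. Rectilinear distance in the plane still admits a direct solution [3], whereas two-sided constraints lead to mean payoff games [4].

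The question behind this work is which extensions can be solved efficiently at all. In constraint satisfaction it has been answered for piecewise linear extensions of linear programming [5] and of addition [6]. Difference constraints are a much weaker starting point, and they are compatible with many nonconvex constraints. Bodirsky and Mamino studied two such classes, those closed under the maximum [7] and under the median [8]. They left the complexity of the first class open.

In this paper we answer the question for all closed piecewise linear extensions of the problem in [2]. The boundary of tractability has an unexpected shape. For example, let $\lambda>0$ be rational, and admit constraints of the single additional type
$$x\le (y^2z\oplus yz^2)^{\lambda},\qquad\text{that is,}\qquad x\le\lambda\max(2y+z,\;y+2z).$$
The problem reduces to mean payoff games for $\lambda\le1/3$, is NP-hard for $1/3<\lambda<1$, and is solvable in polynomial time for $\lambda\ge1$.

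Mean payoff games have a quasipolynomial algorithm [9], and polynomial algorithms have since been announced [10, 11]. Our proofs do not use these results. Given a polynomial algorithm for the games, our theorem says that every extension is either polynomially solvable or NP-hard, and tells which.

Section 2 fixes the notation. Section 3 classifies the constraints that are closed under the maximum. Section 4 shows that an extension is NP-hard unless it is closed under the maximum, minimum, median or mean. The main result, Theorem 10, is in Section 5, and Section 6 applies it to location.

## 2 Preliminary Definitions and Notation

### 2.1 Idempotent Semifield

In the semifield $\mathbb R_{\max,+}$, the sum $\oplus$ is the maximum, the product is ordinary addition, and $x^-$ is the row vector with entries $-x_i$. Thus $x^-p\oplus q^-x=\max_i\max(p_i-x_i,x_i-q_i)$. The inequality $Bx\le x$ is the system of *difference constraints* $b_{ij}+x_j\le x_i$.

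The proofs use ordinary arithmetic. We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the vector of ones, and $e_i$ for the unit vectors. We put $t_+=\max(t,0)$ and $t_-=\min(t,0)$. Scalar functions, including $\max$, $\min$ and the median $\operatorname{med}$ of three numbers, act on vectors componentwise. The smallest axis-parallel box containing $y$ and $z$ is $\operatorname{box}(y,z)$.

### 2.2 Types of Constraints

A *type* is a finite union $T\subseteq\mathbb R^k\times\mathbb R^l$ of closed rational polyhedra, where $l=0$ is allowed. Its *relations* are the sets $R=\{y:(y,c)\in T\}$ with data $c\in\mathbb Q^l$. Every equation or non-strict inequality between tropical expressions with rational constants and exponents defines a type.

Throughout, $\Gamma$ is a fixed finite set of types. A *$\Gamma$-system* has the form
$$Bx\oplus g\le x\le h,\qquad (x_{i_1},\dots,x_{i_k})\in R\quad\text{for each constraint in a given list},\tag{1}$$
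where $x\in\mathbb R^n$ and each $R$ is a relation of $\Gamma$, given by its type and data. All numbers are rational and written in binary, except that entries of $B$ may be $-\infty$. We may assume that the indices within a constraint are distinct, since difference constraints can copy a variable.

We call $\Gamma$ convex, max-closed, min-closed or median-closed if all its relations are so. The substitution $x\mapsto-x$ turns $\Gamma$-systems into systems over the reflected set $-\Gamma$.

We use three standard facts (see [12] for the first two).

**(F1)** By Fourier–Motzkin elimination, a set or function defined from the types by a fixed first-order formula in linear inequalities is piecewise linear. It has a bounded number of pieces, which can be computed from the data in polynomial time.

**(F2)** Choosing one polyhedron in each constraint represents the solution set of (1) as a union of polytopes. Their vertices have denominators at most a computable number $Q$ of polynomial length. In particular, feasibility is in NP. Continued fractions recover a number with denominator at most $Q$ from an approximation within $1/(3Q^2)$. They also round any rational down to the nearest such number. Both operations take polynomial time.

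**(F3)** Let $0<\alpha<1$ and $\theta\in[0,1]$. Using the operation $\alpha y+(1-\alpha)z$ exactly $L$ times, one can compute $\theta'y+(1-\theta')z$ with $|\theta'-\theta|\le\max(\alpha,1-\alpha)^L$. Indeed, it suffices to subdivide an interval of weights repeatedly, keeping the part that contains $\theta$.

A *game oracle* decides whether a system of inequalities $x_i+c\le\max(x_j,x_k)$ has a real solution. This problem is polynomially equivalent to mean payoff games [13, 14].

### 2.3 Residuals, Slopes and Forks

Let $R$ be a max-closed relation. Its *residual* $\pi(y)$ is the greatest point of $R$ below $y$. If there is no point of $R$ below $y$, all entries of $\pi(y)$ are $-\infty$. The residual is monotone. It is continuous from above, because $R$ and $R+\mathbb R^k_+$ are closed.

Let $\Gamma$ be max-closed. A vector $a$ is a *slope* of $\Gamma$ if some residual is finite near some point $y^0$ and has a component with
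$$\pi_i(y^0+y)=\pi_i(y^0)+a\cdot y\qquad\text{for all small }y.$$
A pair $(a,a')$ is a *fork* if $a-a'$ has entries of both signs and, in the same sense,
$$\pi_i(y^0+y)=\pi_i(y^0)+\max(a\cdot y,\;a'\cdot y).$$

Slopes are nonnegative, and both vectors of a fork are slopes. By (F1), applied with the data as variables, there are finitely many slopes and forks. They are rational and computable, and each occurs at a rational point $y^0$.

We consider the following conditions.

- **(A)** There are no forks.
- **(B)** No slope has an entry in the interval $(0,1)$, and the two vectors of each fork have the same support.
- **(C)** The entries of each slope sum to at most $1$.

## 3 Solutions to Max-Closed Systems

In this section, $\Gamma$ is max-closed.

### 3.1 Tractable Systems

For each relation, (F1) gives a bounded number of hyperplanes such that $\pi$ is affine or $-\infty$ on every open chamber they cut out. If one of these hyperplanes can be written as $b\cdot y=d$ with $b\ge0$, we call the inequality $b\cdot y\ge d$ a *guard*. Let $D(x)$ be the set of all $y\le x$ that satisfy every guard valid at $x$.

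**Lemma 1.** *If $\pi(x)$ is finite, then $\pi$ is finite and continuous on $D(x)$, where it has the following properties.*

1. *Under (A), each $\pi_i$ is a minimum of affine functions with nonnegative gradients.*
2. *Under (B), if $t,t'\ge0$ and $\pi_i(y-te_j)<\pi_i(y)$, then $\pi_i(y-(t+t')e_j)\le\pi_i(y-te_j)-t'$.*
3. *Under (C), $\pi$ is nonexpansive.*

*Proof.* Let $\Omega$ be the open convex set given by $b\cdot y>d$ for the guards valid at $x$, and by $b\cdot y<d$ for the other guards. Adding a small positive vector moves $D(x)$ into $\Omega$.

Every hyperplane that meets $\Omega$ has a normal with entries of both signs. Let $y\in\Omega$ lie on exactly one hyperplane. Each of the two adjacent chambers contains the points $y+\varepsilon e_j$ for a suitable $j$ and all small $\varepsilon>0$. By continuity from above, either $\pi=-\infty$ on both chambers, or the two affine pieces agree at all such $y$, and hence on the hyperplane.

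Any two chambers in $\Omega$ are linked by such crossings. If they share a boundary point in $\Omega$, then crossings of hyperplanes through that point suffice. The pieces therefore form a finite continuous function on $\Omega$, which is Lipschitz and extends to the closure. By continuity from above, this function equals $\pi$ on $\Omega\cup D(x)$.

At a crossing, the two gradients of $\pi_i$ differ by a multiple of the normal. Hence every bend of $\pi_i$ in $\Omega$ is either concave or a fork. Under (A), $\pi_i$ is thus concave and equals the minimum of its pieces in $\Omega$.

Under (B), move downwards along a generic line parallel to $e_j$. The derivative in the $j$th variable does not decrease at a concave bend, and it cannot change from positive to zero at a fork. Once positive, it therefore stays at least $1$. This proves property 2 on generic lines, and continuity gives it on all lines. Property 3 follows from the bound on the gradients. ∎

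The algorithms below accelerate a descending iteration. This general idea is used by Gawlitza and Seidl [15], and guards play a related role in the restricted Horn class of [7].

**Theorem 2.** *Under (A) or (B), feasibility of $\Gamma$-systems is decidable in polynomial time. Under (C), it is decidable in polynomial time with a game oracle.*

*Proof.* Difference and boundary constraints have no forks, and their slopes are zero or unit vectors. We may therefore include them in $\Gamma$.

Let $F_i(x)$ be the minimum, over the constraints that contain the $i$th variable, of the corresponding component of the residual. Then $F$ is monotone, $F(x)\le x$, and the solutions are the finite fixed points of $F$. A feasible system has a greatest solution $x^*$, which is one of the vertices in (F2).

We maintain a vector $x$ that bounds all solutions from above, starting with $h$. If $F(x)$ is not finite, the system is infeasible. Otherwise, let $C$ consist of the vectors $u\ge0$ such that $x-u$ satisfies all guards valid at $x$. This polytope lies in $[0,x-g]$ and is downward closed in $\mathbb R^n_+$. Put
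$$H(u)=x-F(x-u).$$
The map $H$ is monotone, is finite on $C$, and satisfies $H(u)\ge u$.

Call $u\ge0$ *safe* if $x-u$ bounds all solutions from above. For a feasible system this means $u\le u^*=x-x^*$, and for an infeasible one every $u$ is safe. Zero is safe, and $H$ takes safe points of $C$ to safe points. It suffices to perform the following step:
$$\text{find a fixed point of }H\text{ in }C,\text{ or a safe point outside }C.\tag{2}$$

In the first case we have a solution. In the second we replace $x$ by $x-u$, with its entries rounded down to denominators at most $Q$. The new vector still bounds $x^*$. It has polynomial length unless it violates $x\ge g$, in which case we stop. At least one more guard fails, and failed guards never recover. Hence the number of steps is polynomial.

**Step (2) under (A).** On $C$ we have $H_i(u)=\max_{r\in L_i}(a_r\cdot u+c_r)$, with $a_r\ge0$ and disjoint index sets $L_i$. By linear programming, minimize $s\ge0$ subject to
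$$u\in C,\qquad H(u)\le u+s\mathbf 1.$$
Among the optimal $u$, let $w$ have the least sum of entries. If $u^*$ exists, then $\min(w,u^*)$ satisfies the same inequalities, so $w$ is safe. If $s=0$, then $w$ is a fixed point.

Let $s>0$. Call $r\in L_i$ *tight* if $a_r\cdot w+c_r=w_i+s$, and let $J$ be the set of those $i$ for which $L_i$ has a tight index. Consider the system
$$v\ge0,\qquad \operatorname{supp}v\subseteq J,\qquad a_r\cdot v+1\le v_i\quad(r\in L_i\text{ tight}).$$
Suppose it has a solution. For small $\varepsilon>0$, the point $w+\varepsilon v$ lies outside $C$, since otherwise $s$ could be reduced. As $H(w)\ge w+\varepsilon v$, the safe point $H(w)$ is outside $C$.

Otherwise, Farkas' lemma gives multipliers $\mu_r\ge0$ on the tight indices, not all zero, such that
$$\sum_r\mu_r(a_r)_j\ge m_j:=\sum_{r\in L_j}\mu_r\qquad(j\in J).$$
Let $J'=\{i:m_i>0\}$. Let $A$ be the $J'\times J'$ matrix whose $i$th row is the restriction of $m_i^{-1}\sum_{r\in L_i}\mu_ra_r$. Since $m^TA\ge m^T$, its spectral radius is at least $1$. By the Perron–Frobenius theorem, there is a nonzero $v\ge0$ supported in $J'$ with $Av\ge v$, and linear programming finds one.

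If $t\ge0$ and $w+tv\in C$, then $H_i(w+tv)\ge w_i+s+tv_i$ for $i\in J'$. Hence
$$H(w+tv)\ge w+(t+\delta)v,\qquad\delta=s/\|v\|.$$
Let $t_1$ be the largest $t$ with $w+tv\in C$. By induction in steps of $\delta$, the point $w+(t_1+\delta)v$ is safe, and it lies outside $C$.

**Step (2) under (B).** Within $C$, Lemma 1 gives the implication
$$H_i(u+te_j)>H_i(u)\ \Longrightarrow\ H_i(u+(t+t')e_j)\ge H_i(u+te_j)+t'.\tag{3}$$
To see this, apply the lemma to the constraint that determines $H_i(u+te_j)$.

Compute $u^0=0$ and $u^{k+1}=H(u^k)$ for $k\le n$. We are done if an iterate is fixed or leaves $C$, so suppose that neither happens.

Let $k\ge1$ and $u^{k+1}_i>u^k_i$. Pass from $u^{k-1}$ to $u^k$ by raising one coordinate at a time, and let $j$ be the last coordinate whose change increases $H_i$. The point $z\le u^k$ then reached satisfies $z_j=u^k_j>u_j^{k-1}$ and $H_i(z)=u_i^{k+1}$. By (3) and monotonicity,
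$$H_i(u)-u_i^{k+1}\ge u_j-u_j^k\qquad\text{for all }u\in C,\ u\ge u^k.\tag{4}$$

Start with a coordinate $i_n$ that increases in the last iteration, and apply this argument repeatedly. We obtain indices $i_n,\dots,i_0$ such that $i_k$ increases from $u^k$ to $u^{k+1}$, and (4) holds for $(i,j)=(i_k,i_{k-1})$. Two of the indices coincide, say $i_k=i_l=i$ with $k<l$.

Put $w=u^{n+1}$ and $\delta=u_i^{l+1}-u_i^{k+1}>0$. Chaining (4) gives
$$\bigl(H^{l-k}(u)\bigr)_i\ge u_i+\delta$$
whenever $u\ge w$ and the points $u,H(u),\dots,H^{l-k}(u)$ lie in $C$.

Call an integer $t\ge0$ *good* if these points lie in $C$ for $u=w^t:=w+t\delta e_i$. The good integers form a bounded initial segment, so bisection finds the first integer $t$ that is not good. Since $w^0$ is safe, the last inequality shows by induction that $w^t$ is safe. The first point outside $C$ in the sequence $w^t,H(w^t),\dots$ solves (2). All numbers have polynomial length, because the affine pieces of $H$ have gradients from a fixed finite set.

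**Step (2) under (C).** Each $H_i$ is a maximum of functions $\eta(u)=x_i-\pi_i(x-u)$, each in the variables of one constraint. Let $C_\eta$ be the polytope in these variables defined by $0\le u\le x-g$ and the valid guards of that constraint. Put
$$\hat\eta(u)=\max_{v\in C_\eta}\bigl(\eta(v)-\|(v-u)_+\|\bigr).$$
This function is monotone, nonexpansive and piecewise linear. For $u\ge0$ and $v\in C_\eta$, Lemma 1 gives
$$\eta(u)\ge\eta(\min(u,v))\ge\eta(v)-\|(v-u)_+\|.$$
Thus $\hat\eta\le\eta$ on the nonnegative orthant, with equality on $C_\eta$.

Replacing each $\eta$ by $\hat\eta$ gives a map $\hat H\le H$ that agrees with $H$ on $C$ and is bounded above by a number $M$ of polynomial length. Let $\hat u$ be the least $u\ge0$ with $\hat H(u)\le u$. It is safe, and if it lies in $C$, it is a fixed point of $H$. It remains to compute $\hat u$.

A continuous piecewise linear function on $\mathbb R^k$ is a maximum of minima of its affine pieces [16]. Each piece of $\hat\eta$ is a constant plus a convex combination of the variables and $0$. By (F3), it can be approximated by repeated midpoints. In turn, if $|y-z|\le\Delta$, the substitution
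$$(y,z)\mapsto\bigl(\max(y,z)-\Delta/4,\ \min(y,z)+\Delta/4\bigr)$$
preserves the midpoint and halves the bound $\Delta$. All these operations are nonexpansive, so errors at most add.

For $0<s<1$, we thus obtain a circuit $\tilde H$ of maxima, minima, constants and additions of constants such that $\hat H-s\mathbf 1\le\tilde H\le\hat H$ on $[0,M]^n$. Its size is polynomial in the input length and $\log(1/s)$.

Let $\tilde u\le\hat u$ be the least solution of $\tilde H(u)\le u$ in $[0,M]^n$. Introduce a variable for each gate, bounded below by the operation of the gate, and a variable that represents $0$. After a change of sign, this gives a system for the game oracle. Bisection therefore approximates $\tilde u$.

As in (F2), the set
$$\{(u,t)\in[0,M]^n\times[0,1]:\hat H(u)\le u+t\mathbf 1\}$$
is a union of polytopes whose vertices have denominators at most some $Q'$ of polynomial length, independent of $s$. The point $(\hat u,0)$ is such a vertex, and $(\tilde u,s)$ is a convex combination of vertices. In this combination, the vertices with $t>0$ have total weight at most $sQ'$, and the others satisfy $u\ge\hat u$. Hence $(1-sQ')\hat u\le\tilde u\le\hat u$. For a sufficiently small $s$ of polynomial length, continued fractions recover $\hat u$. ∎

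### 3.2 Intractable Systems

A *$\Gamma$-circuit* has one input. Its gates are rational constants, additions of constants, minima, the functions $a\cdot y$ for slopes $a$, and the functions $\max(a\cdot y,a'\cdot y)$ for forks $(a,a')$.

**Lemma 3.** *Deciding whether $x\le G(x)$ has a solution in $[0,1]$, for a given $\Gamma$-circuit $G$, reduces in polynomial time to feasibility of $\Gamma$-systems.*

*Proof.* Fix a rational $\rho>0$ such that each slope and fork is realized for $\|y\|\le\rho$ around a rational point $y^0$. The values in the circuit are exponentially bounded. Multiplying the input interval and all constants by a small factor of polynomial length, we bring these values into $[-\rho,\rho]$.

Give each gate a variable in $[-\rho,\rho]$, and require it to be at most the gate function of the preceding variables. For the first three kinds of gates, these are difference and boundary constraints. For the others, the inequality $t\le\pi_i(y^0+y)-\pi_i(y^0)$ is equivalent to the existence of $z$ with
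$$z\in R,\qquad \pi(y^0-\rho\mathbf 1)\le z\le y^0+y,\qquad t+\pi_i(y^0)\le z_i.$$
The true gate values satisfy all requirements. By monotonicity, they bound every solution with the same input from above. Finally, require the input to be at most the output variable. ∎

The maximum itself need not be available as a gate. The next lemma provides a weaker substitute.

**Lemma 4.** *If $\Gamma$ has a fork, then its gates compute $\kappa N(u,v)$, where*
$$N(u,v)=\max\bigl(\alpha u+(1-\alpha)v,\ \alpha'u+(1-\alpha')v\bigr),$$
*for some rationals $\kappa>0$ and $0\le\alpha'<\alpha\le1$. If the vectors of the fork have different supports, one can take $\alpha'=0$. Otherwise one can take $0<\alpha'<\alpha<1$.*

*Proof.* Choose $i,j$ with $a_i>a'_i$ and $a_j<a'_j$. If the supports differ, we arrange that $a_i'=0$, exchanging $a$ and $a'$ if necessary. We need multipliers $\xi,\zeta>0$, realizable by gates, with $\xi(a_i-a_i')=\zeta(a_j'-a_j)$.

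Every entry of a slope is a realizable multiplier. If $a_i'=a_j=0$, take $\xi=a_j'$ and $\zeta=a_i$. Otherwise one of the two slopes has two positive entries $\beta,\gamma$, and we can compute $\beta(\gamma u)+\gamma(\beta v)=\beta\gamma(u+v)$. A binary tree of depth $l$ with leaves $u$ or $0$ then realizes the multiplier $k(\beta\gamma)^l$ for each integer $0\le k\le2^l$. Hence any positive rational ratio $\xi:\zeta$ is available.

Substitute $y=\xi ue_i+\zeta ve_j$ into the fork. Both linear forms have the same sum of coefficients $\kappa=\xi a_i+\zeta a_j$, and we get $\alpha=\xi a_i/\kappa$ and $\alpha'=\xi a'_i/\kappa$. If the supports are equal, all four entries $a_i,a_i',a_j,a_j'$ are positive. ∎

An *$N$-circuit* uses constants, additions of constants, minima and gates $N$. If it computes $G$ with $d$ gates $N$, then $\kappa^dG$ has a $\Gamma$-circuit of polynomial size. Indeed, whenever $\kappa N$ is applied, we multiply all other stored values by $\kappa$, using $\kappa N(u,u)=\kappa u$, and rescale the later constants.

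**Lemma 5.** *Fix a rational $0<\alpha\le1$ and let $W(u,v)=v+\alpha(u-v)_+$. Given positive integers $s_1,\dots,s_m,S$ and a rational $\Lambda\ge2\alpha^{-m}$, one can construct in polynomial time a $W$-circuit $G$ with $9m$ gates $W$ such that $x\le\Lambda G(x)$ has a solution in $[0,1]$ if and only if some subset of the $s_j$ sums to $S$.*

*Proof.* For parameters $0<\varepsilon\le c\le w-\varepsilon$, define a *layer* $(U,V)\mapsto(U',V')$ by
$$\begin{aligned}V'&=\min\bigl(W(U-c,V),\ V+\alpha(w-c)\bigr),\\ U'&=W\bigl(U-c-(1-\alpha)\varepsilon,\ W(\min(U,V+\varepsilon),V)\bigr).\end{aligned}$$
If $\rho=U-V\ge0$, then
$$V'=V+\alpha\min\bigl((\rho-c)_+,\,w-c\bigr),\qquad U'=V+\alpha\bigl(\min(\rho,\varepsilon)+(\rho-c-\varepsilon)_+\bigr).$$
Consequently $\rho'=U'-V'\ge0$, and
$$(V',\rho')=\begin{cases}(V,\ \alpha\rho),&0\le\rho\le\varepsilon;\\ \bigl(V+\alpha(w-c),\ \alpha(\rho-w)\bigr),&\rho\ge w.\end{cases}\tag{5}$$

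Write $c=(1-\sigma)w$. We claim that
$$V'+\sigma\rho'\le V+\alpha\sigma\rho,\quad\text{with strict inequality exactly when }\varepsilon<\rho<w.\tag{6}$$
In both cases of (5), equality holds. On $[\varepsilon,w]$, the left side minus the right side has successive derivatives $-\alpha\sigma$, $\alpha(1-2\sigma)$ and $\alpha(1-\sigma)$ in $\rho$. It is convex, is not identically zero, and vanishes at both ends. This proves (6).

Now put $\delta=1/(4\Lambda)$ and
$$\sigma_j=\alpha^{-j}/\Lambda,\qquad w_j=\alpha^{j-1}\delta^j,\qquad\varepsilon_j=2\delta w_j,\qquad c_j=(1-\sigma_j)w_j.$$
Since $1/\Lambda\le\sigma_j\le1/2$ for $j\le m$, we have $2\varepsilon_j\le c_j\le w_j-2\varepsilon_j$. Apply the layers $j=1,\dots,m$ to $(U_0,V_0)=(x,0)$, and let $G^0(x)=V_m$. As $\alpha\sigma_j=\sigma_{j-1}$, inequality (6) gives
$$G^0(x)\le V_m+\sigma_m\rho_m\le x/\Lambda.$$

Equality requires that $\rho_m=0$ and that every layer is in one of the cases (5). Then $\rho_j=\alpha(\rho_{j-1}-b_jw_j)$ with $b_j\in\{0,1\}$, so $x=x_b:=\sum_jb_j\delta^j$.

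Conversely, for $x=x_b$, induction gives
$$\rho_{j-1}=\alpha^{j-1}\sum_{l\ge j}b_l\delta^l\in b_jw_j+[0,\varepsilon_j].$$
By (5), $G^0(x_b)=\sum_jb_j\alpha(w_j-c_j)=x_b/\Lambda$. Hence $x\le\Lambda G^0(x)$ holds exactly at the $2^m$ points $x_b$.

Let $\eta=\alpha\varepsilon_m/\max_js_j$. Define $G^\pm$ in the same way, with $c_j$ replaced by $c_j\mp\eta s_j/\alpha$. These numbers remain in $[\varepsilon_j,w_j-\varepsilon_j]$, so (5) gives $G^\pm(x_b)=x_b/\Lambda\pm\eta\sum_jb_js_j$. The circuit
$$G=\min(G^0,\ G^+-\eta S,\ G^-+\eta S)$$
has the required property. ∎

**Theorem 6.** *If none of (A), (B), (C) holds, then feasibility of $\Gamma$-systems is NP-complete.*

*Proof.* We reduce from Subset Sum through Lemma 3. Since (C) fails, multiplication by some $\lambda>1$ is available.

Suppose first that some fork has different supports. Then Lemma 4 gives $N=W$. Choose $l=O(m)$ with $\Lambda=\kappa^{9m}\lambda^l\ge2\alpha^{-m}$, and apply Lemma 5. The function $\Lambda G$ has a $\Gamma$-circuit of polynomial size, as required.

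Otherwise, the failure of (A) and (B) gives a gate $N$ with $0<\alpha'<\alpha<1$ and a multiplier $\mu\in(0,1)$.

We first approximate the maximum by an $N$-circuit. Put $z^0_k=u$ for $k<0$ and $z_k^0=v$ for $k\ge0$, and define
$$z_k^t=N(z^{t-1}_{k-1},z^{t-1}_{k+1})\quad(t\text{ odd}),\qquad z_k^t=N(z^{t-1}_{k+1},z^{t-1}_{k-1})\quad(t\text{ even}).$$
The value $z_0^{2L}$ needs $O(L^2)$ gates and is at most $\max(u,v)$.

To bound it from below, choose the branch with $\alpha$ for odd $t$, and the branch with $\alpha'$ for even $t$. This gives the expectation of $z^0_X$, where $X$ is a sum of $2L$ independent steps $\pm1$ and has mean $-2L(\alpha-\alpha')$. The opposite choice reverses the mean. By Hoeffding's inequality,
$$z_0^{2L}\ge\max(u,v)-e^{-L(\alpha-\alpha')^2}|u-v|.\tag{7}$$

Now take the circuit $G$ of Lemma 5 with $W=\max$ and $\Lambda=2$. As in (F2), there is $\gamma>0$ of polynomial length such that $2G(x)\le x-\gamma$ on $[0,1]$ whenever the Subset Sum instance has no solution. Put $\tau=\gamma/(12\lambda)$. By (7) and nonexpansiveness of the gates, an $N$-circuit of polynomial size approximates $G$ within $\tau$.

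For large $c$ we have $N(u+c,v)-\alpha c=\alpha u+(1-\alpha)v$. By (F3), for each $\theta\in[0,1]$ we obtain an $N$-circuit $G_\theta$ with $|G_\theta-\theta G|\le2\tau$. Its number $d$ of gates $N$ is polynomial and does not depend on $\theta$.

Choose integers $k,l\ge0$ of order $O(d)$ with $K=\kappa^d\mu^k\lambda^l\in[2,2\lambda]$, and put $\theta=2/K$. Then $KG_\theta$ has a $\Gamma$-circuit of polynomial size, and $|KG_\theta-2G|\le\gamma/3$. Therefore $x\le KG_\theta(x)+\gamma/2$ has a solution in $[0,1]$ exactly when the Subset Sum instance is solvable. ∎

## 4 Closure Properties of Tractable Constraints

We return to an arbitrary $\Gamma$ and use the method of polymorphisms and indicator systems of Jeavons, Cohen and Gyssens [17].

A *polymorphism* is a monotone function $f:\mathbb R^d\to\mathbb R$, with $f(0)=0$ and $f(y+t\mathbf 1)=f(y)+t$, under which every relation of $\Gamma$ is closed. Polymorphisms are nonexpansive, take values between the least and greatest argument, and are closed under composition. Those of a given arity form a compact set under locally uniform convergence.

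A binary polymorphism has the form $z+\varphi(y-z)$, where
$$\varphi(0)=0,\qquad\varphi(t)\text{ and }t-\varphi(t)\text{ are nondecreasing}.\tag{8}$$
The maximum, minimum and mean correspond to $t_+$, $t_-$ and $t/2$. Let $\Phi$ be the set of the functions $\varphi$ of all binary polymorphisms.

By (8), the numbers $s\ge0$ such that $\varphi(s)\in\{0,s\}$ for every $\varphi\in\Phi$ form a closed interval starting at $0$. We denote its right end by $r\in[0,\infty]$. An *$s$-chain* is a finite sequence of points in which consecutive points are at distance at most $s$.

**Lemma 7.** *Let $s>0$ and $s\ge r$.*

1. *If a compact set $K$ is closed under all binary polymorphisms, then any two of its points are joined by an $s$-chain in $K$.*
2. *Let $R$ be a relation, $y,z\in R$ and $K=R\cap\operatorname{box}(y,z)$. Let $\sqcup$ be $\max$, $\min$ or $\operatorname{med}(\cdot,\cdot,w)$ for a fixed $w$. If $y'\sqcup z'\in R$ for all $y',z'\in K$ at distance at most $s$, then $y\sqcup z\in R$.*

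*Proof.* The classes of points joined by $s$-chains are compact and finite in number. If there are several, take $y,z$ in different classes at the least $\ell_1$-distance. After exchanging them if necessary, $y_i-z_i>r$ for some $i$. Some binary polymorphism then gives a point of $K\cap\operatorname{box}(y,z)$ different from both. It is strictly closer to each of them, which is a contradiction.

For the second statement, take an $s$-chain $y=v^0,\dots,v^l=z$ in $K$. The operation $\sqcup$ is associative, commutative, idempotent and nonexpansive. Hence the points $v^{j-1}\sqcup v^j$ form a shorter $s$-chain in $K$. Repeating this, we obtain $v^0\sqcup\dots\sqcup v^l\in K$. This point equals $y\sqcup z$, since the chain lies in $\operatorname{box}(y,z)$. ∎

**Lemma 8.** *Let $\mathcal K$ be a family of finite unions of closed polyhedral cones. Suppose that all its members are closed under $z+\varphi(y-z)$, where $\varphi$ satisfies (8) and $\varphi(1)=1/2$. Then they are all convex, all max-closed, or all min-closed.*

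*Proof.* Let $\Psi$ be the set of all functions satisfying (8) whose operations preserve every member of $\mathcal K$. It is closed under limits, composition, the rescaling $\psi(\lambda t)/\lambda$ with $\lambda>0$, and the exchange of arguments $\tilde\psi(t)=t+\psi(-t)$. Assume that $t_+,t_-\notin\Psi$. We show that $t/2\in\Psi$.

*Small steps.* The numbers $\tilde\varphi(\varphi(1))=1/2+\varphi(-1/2)$ and $\varphi(\tilde\varphi(-1))=\varphi(-1/2)$ are not both zero. Hence $\psi=\tilde\chi\circ\chi$ is nonzero for $\chi=\varphi$ or for $\chi=\tilde\varphi$.

We claim that $\sup_{t\ne0}\psi(t)/t<1$. Otherwise, a limit $\omega$ of rescalings of $\chi$ is such that $\tilde\omega\circ\omega$ fixes $1$ or $-1$. In the first case $\omega(1)=1$ and $\omega(-1)=0$, so $\omega=t_+$ on $[-1,1]$, and further rescaling gives $t_+\in\Psi$. The second case gives $t_-\in\Psi$.

Compose several rescalings of $\psi$, choosing each so that it does not vanish at a nonzero value of the preceding composition. For every $\varepsilon\in(0,1)$, this gives a nonzero $\psi_\varepsilon\in\Psi$ with $|\psi_\varepsilon(t)|\le\varepsilon|t|$.

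*Averaging over scales.* Let $K\in\mathcal K$ and $w\in K$. Let $z$ be a point of $K$ nearest to some point $y$ in the Euclidean norm, and put $\nu=y-z$. Every $v\in K$ close to $z$ lies in a convex piece that contains $z$, so
$$\nu\cdot(v-z)\le0.\tag{9}$$
For all sufficiently small $\varepsilon$, it follows that
$$\nu\cdot\psi_\varepsilon(\lambda(w-z))\le0\qquad\text{for every }\lambda>0.\tag{10}$$

Put $I_\pm=\int_{1/T}^T|\psi_\varepsilon(\pm\lambda)|\lambda^{-2}d\lambda$. For fixed $t$ and $T\to\infty$, a change of variable gives
$$\int_{1/T}^T\psi_\varepsilon(\lambda t)\lambda^{-2}\,d\lambda=I_+t_++I_-t_-+o(I_++I_-).$$
Indeed, the error comes from two end intervals of fixed logarithmic length. It is bounded because the integrands of $I_\pm$ are at most $1/\lambda$, and it tends to zero if $I_++I_-$ stays bounded.

Integrate (10) against $\lambda^{-2}$ and divide by $I_++I_-$. Pass to subsequences along which $I_+/(I_++I_-)$ converges, first as $T\to\infty$ and then as $\varepsilon\to0$. We obtain a number $\beta\in[0,1]$, independent of $K,w,y,z$, such that
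$$\nu\cdot\xi(w-z)\le0,\qquad\xi(t)=\beta t_++(1-\beta)t_-.\tag{11}$$

*Invariance.* We use Bony's argument [18]. Let $y(\tau)$ solve $\dot y=\xi(w-y)$ with $y(0)\in K$. Since $\xi$ is nondecreasing, the upper right derivative of the squared Euclidean distance from $y$ to $K$ is at most
$$2\nu\cdot\xi(w-y)\le2\nu\cdot\xi(w-z)\le0.$$
So $y(\tau)$ stays in $K$. Solving the equation, we find that
$$\varphi^\tau(t)=e^{-(1-\beta)\tau}t_++e^{-\beta\tau}t_-$$
belongs to $\Psi$ for all $\tau\ge0$.

If (11) holds with $\beta=1$, the limit $\tau\to\infty$ gives $t_+\in\Psi$, which was excluded. If $1/2<\beta<1$, then $\varphi^\tau\to0$ and $e^{(1-\beta)\tau}\varphi^\tau\to t_+$. By (9), inequality (11) then also holds with $\beta=1$. The case $\beta<1/2$ is symmetric. Therefore $\beta=1/2$, and $t/2\in\Psi$. ∎

**Theorem 9.** *If $\Gamma$ is neither convex, max-closed, min-closed nor median-closed, then feasibility of $\Gamma$-systems is NP-complete.*

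*Proof.* **The case $r=0$.** We show that this case contradicts the hypothesis. By Lemma 7, the compact set $\{\varphi(t):\varphi\in\Phi\}$ is the whole interval $[0,t]$ for each $t>0$. Choose $\varphi_k\in\Phi$ with $\varphi_k(1/k)=1/(2k)$, and let $\varphi$ be a limit point of the functions $k\varphi_k(t/k)$.

Near each of its points, a relation coincides with a translate of a finite union of polyhedral cones. All these local cones are closed under the operation of $\varphi$, so Lemma 8 applies to them.

Suppose they are convex. Each relation is then closed and locally convex, and it is connected by Lemma 7. By the Tietze–Nakajima theorem [19], such a set is convex.

Suppose they are max-closed. For any bounded part of a relation, compactness gives $s>0$ such that the maximum of any two of its points at distance at most $s$ lies in the relation. Lemma 7 then shows that $\Gamma$ is max-closed. The case of the minimum is symmetric.

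**The case $r>0$.** Take a finite $s\in(0,r]$. Every ternary polymorphism $f$ maps $\{0,s\}^3$ into $\{0,s\}$, since identifying two arguments gives a binary polymorphism. Consider the triple
$$\bigl(f(s,0,0),\ f(0,s,0),\ f(0,0,s)\bigr).\tag{12}$$
Suppose that for some $f$ it is not one of $se_1,se_2,se_3$. Up to a permutation of arguments, there are three possibilities.

1. The first two entries equal $s$. Then $f(s,0,0)=f(0,s,s)=s$, and so $f(y,z,z)=\max(y,z)$ for $|y-z|\le s$.
2. All entries are $0$, and $f(0,s,s)=0$. Then $f(y,z,z)=\min(y,z)$ for $|y-z|\le s$.
3. The function $f$ is the majority operation on $\{0,s\}$. By monotonicity, it is the median on all triples of diameter at most $s$.

In the third case, let $|y-z|\le s$ and $v=\max(y,z)$. The map $w\mapsto f(y,z,w)$ fixes the interval between $y$ and $z$. For $w>v$,
$$v\le f(y,z,w)\le f(v,v,w)\le\max(v,w-s),$$
and a symmetric bound holds below the interval. Thus finitely many iterations of the map reach $\operatorname{med}(y,z,w)$. Hence each relation contains the median of any three of its points of which two are at distance at most $s$.

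If $r$ is finite and one of these cases occurs for $s=r$, Lemma 7 makes $\Gamma$ closed under the corresponding operation. If $r=\infty$ and they occur for arbitrarily large $s$, the same conclusion is immediate. By the hypothesis, there is therefore an $s>0$ for which (12) is always one of $se_1,se_2,se_3$. By (8) this persists for smaller $s$, so we take $s$ rational.

Consider the infinite system with a variable $x_y$ for each $y\in\mathbb Q^3$, and the constraints
$$\min_iy_i\le x_y\le\max_iy_i,\qquad x_y\le x_z+\max_i(y_i-z_i).$$
For every relation $R$, add the constraint $(x_{y^1},\dots,x_{y^k})\in R$ whenever the three vectors $(y_i^1,\dots,y_i^k)$, $i=1,2,3$, lie in $R$. Rational points are dense in every relation. Hence each solution extends by continuity to a ternary polymorphism.

By compactness, some finite subsystem forces $(x_{se_1},x_{se_2},x_{se_3})$ to lie within distance $s/3$ of one of $se_1,se_2,se_3$. The three coordinate projections give solutions that attain these three vectors exactly.

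Take one copy of this subsystem for each clause of an instance of positive one-in-three satisfiability, which is NP-complete [20]. Identify the three distinguished variables with the variables of the clause, and read a value above $s/2$ as true. This is the required reduction. ∎

## 5 Optimization Problems

### 5.1 Previous Results

Without additional constraints, Krivulin [2] showed that the minimum of $x^-p\oplus q^-x$ over a nonempty set $Bx\oplus g\le x\le h$ equals
$$(q^-B^*p)^{1/2}\oplus h^-B^*p\oplus q^-B^*g,$$
where $B^*$ is the Kleene star. He also described all minimizers. Two-sided tropical constraints were treated through parametric games in [4].

Bodirsky and Mamino placed the translation-invariant max-closed constraints in $\mathrm{NP}\cap\mathrm{coNP}$ [7], and gave a polynomial algorithm for median-closed constraints [8]. Case 2 below is their result, which we rederive from Theorem 2 for completeness.

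### 5.2 The Problem with Arbitrary Types of Constraints

Given rational vectors $p,q$ and a $\Gamma$-system, consider the problem
$$\text{minimize}\quad x^-p\oplus q^-x,\qquad\text{subject to (1)}.\tag{13}$$
To solve it means to report infeasibility, or to find the exact minimum and a minimizer.

**Theorem 10.** *Let $\Gamma$ be any finite set of types. Problem (13) is solvable in polynomial time in each of the following cases:*

1. *$\Gamma$ is convex;*
2. *$\Gamma$ is median-closed;*
3. *$\Gamma$ or $-\Gamma$ is max-closed and satisfies (A);*
4. *$\Gamma$ or $-\Gamma$ is max-closed and satisfies (B).*

*It is solvable in polynomial time with a game oracle if*

5. *$\Gamma$ or $-\Gamma$ is max-closed and satisfies (C).*

*In every other case, even its feasibility is NP-complete. It is decidable from $\Gamma$ which cases hold.*

*Proof.* Hardness follows from Theorem 9 and from Theorem 6 applied to $\Gamma$ or $-\Gamma$. The closure properties are first-order statements about linear inequalities, and the slopes and forks are computable. This gives decidability.

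The objective is at most $\theta$ exactly when $p-\theta\mathbf 1\le x\le q+\theta\mathbf 1$, which only changes the boundary constraints. The lexicographically least feasible pair $(\theta,x)$ is a vertex as in (F2), so it can be found by bisection with feasibility tests. Theorem 2 provides these tests in cases 3–5, and linear programming provides them in case 1.

In case 2 we double the variables, as in [21]. Regard difference and boundary constraints as relations, and intersect each relation with its bounding box from (1). Write $y_{-i}=-y_i$, and introduce independent variables $z_i$ for $i=\pm1,\dots,\pm n$. For each constraint with relation $R$, and all signed indices $i,j$ of its variables, require that
$$z_i\le y_i\ \text{ and }\ y_j\le z_j\quad\text{for some }y\in R.\tag{14}$$

This condition has the form $z_i\le\phi(z_j)$ with $\phi$ nondecreasing. Its residual $(\min(z_i,\phi(z_j)),z_j)$ has no forks, so Theorem 2 applies to (14). The solution set $Z$ of (14) is closed under the maximum, the minimum, and the order-reversing involution $\bar z_i=-z_{-i}$.

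The points of $Z$ with $z=\bar z$ are exactly the solutions of (1). Indeed, for such a point the sets $\{y\in R:y_i\ge z_i\}$, over signed indices $i$, meet pairwise. If every $l-1$ of $l\ge3$ such sets meet, take three common points that omit different sets. Their median lies in all $l$ sets. By induction all the sets meet, and their only possible common point is the restriction of $z$. The converse is clear.

Suppose that (1) has a solution $x$, and that $z\in Z$ is such that the entries of $z$ and $\bar z$ with positive indices lie in a given box. Then $\operatorname{med}(x,z,\bar z)$ belongs to $Z$, is fixed by the involution, and gives a solution in that box. Thus, for a feasible system, Theorem 2 decides which boxes contain a solution, and bisection finds one. For an arbitrary system, we run this procedure and check its output. ∎

Case 5 includes the constraints that define the game oracle, so a polynomial algorithm for this whole case is equivalent to one for mean payoff games.

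The theorem also covers new objectives. Suppose that piecewise linear terms of finitely many types, each with an arbitrary addend, are joined to the objective by $\oplus$. The question whether the minimum is at most $\theta$ is then a feasibility problem, in which the sublevel sets of the terms are added to $\Gamma$.

### 5.3 Particular Cases

Let $f$ be continuous, monotone and piecewise linear. The constraint $x\le f(y)$ is max-closed, with residual $(\min(x,f(y)),y)$. Apart from unit vectors, its slopes and forks can be read off from $f$. Theorems 2 and 6 give the following table, written in ordinary notation.

| Additional types | Condition | Problem (13) |
|---|---|---|
| $x\le\max(y,2y+z)$ and $x\le y/2$ | (A) | polynomial |
| $x\le\lambda\max(2y+z,y+2z)$, $0<\lambda\le1/3$ | (C) | reduces to games |
| the same, $1/3<\lambda<1$ | none | NP-hard |
| the same, $\lambda\ge1$ | (B) | polynomial |
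| $x\le\max(2y+z,y+2z)$ and $x\le y/2$ | none | NP-hard |
| $x\le\max(2y+z,2z)$ | none | NP-hard |

## 6 Application to Location Analysis

Consider several new facilities whose coordinates are jointly subject to difference and boundary constraints. We minimize the largest of given distances with addends. Each distance is measured either from a facility to a given point, or between two facilities. Each facility may also have its own forbidden strips, which are constraints $|x_i-c|\ge d$ on single coordinates.

**Corollary 11.** *With Chebyshev distances, this problem is solvable in polynomial time in any dimension. In the plane, it remains so if the distances to given points are rectilinear. It is NP-hard if these distances are rectilinear in dimension three, or if the distances between facilities are rectilinear in the plane.*

*Proof.* Constraints on one variable and linear inequalities in two variables are median-closed. This gives the first two statements.

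A forbidden strip is not convex. The ball $|y_1|+|y_2|+|y_3|\le2$ contains $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$, but not $(1,1,1)$. It is therefore neither median-closed nor max-closed, and by symmetry it is not min-closed.

The relation $|y_1-z_1|+|y_2-z_2|\le2$ is not median-closed, as the same three triples show for $(y_1,y_2,-z_1)$ with $z_2=0$. Its section $z=0$ is neither max-closed nor min-closed.

Theorem 10 applies in both cases. Every system of these types is a location instance, since each constraint can be placed on new facilities whose coordinates are tied to the variables by difference constraints. ∎

## Conclusions

We have classified all extensions of the tropical optimization problem of [2] by finitely many types of closed piecewise linear constraints. Four closure properties determine the candidates for tractability. For the max-closed and min-closed candidates, the answer depends only on finitely many slopes and forks.

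The theorem does not cover strict inequalities, or objectives that sum an unbounded number of terms, as in minisum location. We also do not know whether case (B) admits a strongly polynomial algorithm.

## References

1. P. Butkovič, *Max-linear Systems: Theory and Algorithms*, Springer, 2010.
2. N. Krivulin, Complete solution of a constrained tropical optimization problem with application to location analysis, *Lecture Notes in Comput. Sci.* 8428 (2014), 362–378.
3. N. Krivulin, Algebraic solution of minimax single-facility constrained location problems with Chebyshev and rectilinear distances, arXiv:1810.10255.
4. J. Parsons, S. Sergeev, H. Wang, Tropical pseudolinear and pseudoquadratic optimization as parametric mean-payoff games, arXiv:2009.12930.
5. M. Bodirsky, P. Jonsson, T. von Oertzen, Essential convexity and complexity of semi-algebraic constraints, *Log. Methods Comput. Sci.* 8 (2012).
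6. P. Jonsson, J. Thapper, Constraint satisfaction and semilinear expansions of addition over the rationals and the reals, arXiv:1506.00479.
7. M. Bodirsky, M. Mamino, Tropically convex constraint satisfaction, arXiv:1506.04184.
8. M. Bodirsky, M. Mamino, A polynomial-time algorithm for median-closed semilinear constraints, arXiv:1808.10068.
9. OpenAI, Deterministic quasipolynomial-time mean-payoff games, preprint, github.com/openai/math, 2026.
10. Explicit strongly polynomial bounds for mean-payoff and parity games, arXiv:2612.09645.
11. A. Asadi, K. Chatterjee, R. Ibsen-Jensen, Approximating the values of concurrent stochastic games in polynomial time, arXiv:2612.28612.
12. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
13. R. H. Möhring, M. Skutella, F. Stork, Scheduling with AND/OR precedence constraints, *SIAM J. Comput.* 33 (2004), 393–415.
14. M. Akian, S. Gaubert, A. Guterman, Tropical polyhedra are equivalent to mean payoff games, arXiv:0912.2462.
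15. T. Gawlitza, H. Seidl, Precise fixpoint computation through strategy iteration, *Proc. ESOP 2007*, 300–315.
16. S. Ovchinnikov, Max-min representation of piecewise linear functions, *Beiträge Algebra Geom.* 43 (2002), 297–302.
17. P. Jeavons, D. Cohen, M. Gyssens, Closure properties of constraints, *J. ACM* 44 (1997), 527–548.
18. J.-M. Bony, Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés, *Ann. Inst. Fourier* 19 (1969), 277–304.
19. H. Tietze, Über Konvexheit im kleinen und im großen und über gewisse den Punkten einer Menge zugeordnete Dimensionszahlen, *Math. Z.* 28 (1928), 697–707.
20. T. J. Schaefer, The complexity of satisfiability problems, *Proc. STOC 1978*, 216–226.
21. D. S. Hochbaum, N. Megiddo, J. Naor, A. Tamir, Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality, *Math. Program.* 62 (1993), 69–83.
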